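# A SHORT PROOF THAT SUBSTITUTABILITY CHARACTERIZES M$^\natural$-CONVEX SET FUNCTIONS

Claude

*Autonomous unpublished manuscript*

*Abstract*  Farooq and Tamura proved that a set function with values in $\mathbf R\cup\{+\infty\}$ and nonempty effective domain is M$^\natural$-convex if and only if all its linear perturbations are substitutable, in either of two senses. Their proof rests on the Fujishige–Yang theorem on gross substitutes. We give a short proof that uses no theorem of discrete convex analysis. A convex hull in the plane shows that, at generic prices, the optimal sets of different cardinalities are nested. The exchange axiom follows from two applications of this fact and one further application of substitutability.

**Keywords:** Discrete optimization, M$^\natural$-convex function, substitutability

## 1. Introduction

M$^\natural$-convex functions, introduced by Murota and Shioura [13], are defined by an exchange axiom and form one of the basic classes of discrete convex analysis [11]. Their role in economics goes back to Fujishige and Yang [7], who identified M$^\natural$-concavity of a set function with the gross substitutes condition of Kelso and Crawford [8]. That condition describes how a choice responds to prices. Matching theory uses a parallel condition, substitutability, which describes how a choice responds to the withdrawal of available items. Sotomayor [17] formulated two versions of it that allow ties. Both follow from M$^\natural$-concavity [3, 6], and Farooq and Tamura [5] proved that each characterizes it when imposed on all linear perturbations. Farooq and Shioura [4] extended this characterization to functions with bounded effective domain in the integer lattice. More recently, Lang and Yang [9] related exchange inequalities to demand conditions for general unimodular systems. The present paper treats the theorem of [5] and not these extensions.

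Let $V$ be a nonempty finite set, and identify each $X\subseteq V$ with its characteristic vector $\chi_X$. For $f:2^V\to\mathbf R\cup\{+\infty\}$ and $p\in\mathbf R^V$, write

$$
\operatorname{dom}f=\{X\mid f(X)<+\infty\},\qquad f[p](X)=f(X)+\sum_{v\in X}p(v).
$$

We assume that $\operatorname{dom}f\neq\emptyset$, and a *minimizer* always means a minimizer of finite value. Let $C_f(U)$ be the family of minimizers of $f$ among the subsets of $U$. The two versions of substitutability concern all pairs $U_2\subseteq U_1\subseteq V$ with $C_f(U_2)\ne\emptyset$.¹

**(SC$^1$)** Every $X_1\in C_f(U_1)$ satisfies $X_1\cap U_2\subseteq X_2$ for some $X_2\in C_f(U_2)$.

**(SC$^2$)** Every $X_2\in C_f(U_2)$ satisfies $X_1\cap U_2\subseteq X_2$ for some $X_1\in C_f(U_1)$.

For $i=1,2$, condition **(SC$^i_{\rm G}$)** requires (SC$^i$) of $f[p]$ for every $p\in\mathbf R^V$. The theorem of [5] says that each of these two conditions is equivalent to M$^\natural$-convexity.

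The difficult step is to obtain the exchange axiom. In [5], (SC$^1_{\rm G}$) and (SC$^2_{\rm G}$) are first shown to be equivalent, then gross substitutability is deduced, and finally the Fujishige–Yang theorem is quoted. A standard self-contained route to the exchange axiom passes through a local exchange theorem. For example, Murota and Shioura [14], starting from submodularity of the conjugate function, lift to sets of equal size, prove connectedness of the domain, verify exchange on four elements, and extend it to all pairs by a minimal counterexample argument. See [12] for the local-to-global step, and [10] for an inductive treatment of finite-valued functions.

Our proof needs none of these steps. It treats an arbitrary pair of sets directly, handles both versions of substitutability together, and makes no separate study of the effective domain.

Several ingredients are borrowed. The nesting of optimal sets is the familiar property behind the greedy algorithm; see Dress and Terhalle [2], Paes Leme [16] and Lehmann [10]. Examining prices with exactly two optimal sets is the viewpoint of demand types [1]. Forcing items into a set by large prices, and separating the two sides of a failed exchange by prices, are devices used in [14] and [12]. What we add is the argument of Lemma 3.4, which obtains the full exchange axiom by comparing the minimizers on two intervals. We prove every ingredient that we use.

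¹ In [5] the constraints are $y\le z$ with $z\in\mathbf Z^V$. If $z$ has a negative component, there is no minimizer and the conditions are vacuous. Otherwise the constraint restricts us to the subsets of $U=\{v\mid z(v)\ge1\}$, and $z\wedge\chi_X=\chi_{X\cap U}$. The two formulations therefore agree. Finiteness of minimizers is implicit in [5], whose proof applies the exchange axiom to them.

## 2. M$^\natural$-Convexity

We write $X+v$ and $X-v$ for the addition and deletion of an element. The symbol $0\notin V$ denotes a null element, with $X+0=X-0=X$ and $p(0)=0$. For $L\subseteq U\subseteq V$, the *interval* $[L,U]$ is the family $\{S\mid L\subseteq S\subseteq U\}$.

A set function $f$ with nonempty effective domain is *M$^\natural$-convex* when the following axiom holds.

**(M$^\natural$-EXC)** Whenever $X,Y\in\operatorname{dom}f$ and $u\in X\setminus Y$, some $v\in(Y\setminus X)\cup\{0\}$ satisfies

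$$
f(X)+f(Y)\ \ge\ f(X-u+v)+f(Y+u-v).
$$

Linear terms cancel in this inequality, so the axiom passes from $f$ to every $f[p]$.

Call $p$ *generic* if the points $(|S|,f[p](S))$, $S\in\operatorname{dom}f$, have distinct ordinates and no three of them with distinct abscissas are collinear. Generic vectors are dense in $\mathbf R^V$, because only finitely many hyperplanes are excluded. Indeed, equality of the ordinates of $A\neq B$ is an affine equation in $p$ with normal $\chi_A-\chi_B\ne0$. Collinearity for $|A|<|B|<|C|$ is an affine equation with normal $\chi_B-\lambda\chi_A-(1-\lambda)\chi_C$, where $\lambda\in(0,1)$ is determined by the three cardinalities. This normal is nonzero, since its components on $C\setminus A$ are not integers.

For generic $p$, the function $f[p]$ has exactly one minimizer on each family that meets $\operatorname{dom}f$.

## 3. A Direct Proof of the Characterizations

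We begin with the easy direction. The argument is the known one [5, 6], arranged to give both conditions at once.

**Lemma 3.1** *If $f$ is M$^\natural$-convex, then (SC$^1_{\rm G}$) and (SC$^2_{\rm G}$) hold.*

**Proof.** Let $g=f[p]$, $U_2\subseteq U_1$, $X_1\in C_g(U_1)$ and $X_2\in C_g(U_2)$. Suppose that $D=(X_1\cap U_2)\setminus X_2$ contains an element $u$. The exchange axiom gives $v\in(X_2\setminus X_1)\cup\{0\}$ such that

$$
X_1'=X_1-u+v\subseteq U_1,\qquad X_2'=X_2+u-v\subseteq U_2
$$

satisfy $g(X_1')+g(X_2')\le g(X_1)+g(X_2)$. Hence $X_i'\in C_g(U_i)$ for $i=1,2$. Replacing either one of the sets $X_i$ by $X_i'$ changes $D$ into $D-u$. Repeating this with $X_1$ fixed proves (SC$^1$) for $g$, and repeating it with $X_2$ fixed proves (SC$^2$). ■

For the converse we need substitutability only for unique minimizers, where its two versions coincide.

**(US)** Let $p\in\mathbf R^V$ and $L,U_2\subseteq U_1\subseteq V$. If $X_1$ is the only minimizer of $f[p]$ on $[L,U_1]$, and $X_2$ is its only minimizer on $[L\cap U_2,U_2]$, then $X_1\cap U_2\subseteq X_2$.

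**Lemma 3.2** *Each of (SC$^1_{\rm G}$) and (SC$^2_{\rm G}$) implies (US).*

**Proof.** Put $q=p-M\chi_L$. For large $M$, a minimizer of $f[q]$ among the subsets of $U_i$ must contain $L\cap U_i$, because $X_i\in\operatorname{dom}f$ does. On the subsets of $U_i$ containing $L\cap U_i$, the difference $f[q]-f[p]$ is constant. Thus $C_{f[q]}(U_i)=\{X_i\}$ for $i=1,2$, and either condition gives $X_1\cap U_2\subseteq X_2$. ■

The next lemma is the nesting property.

**Lemma 3.3** *Assume (US), let $p$ be generic, and put $g=f[p]$. Let $X\in\operatorname{dom}f$ minimize $g$ among the members of $[L,U]$ of cardinality $|X|$. Then the minimizer $Z$ of $g$ on $[L,U]$ satisfies $X\subseteq Z$ or $Z\subseteq X$.*

**Proof.** Plot the points $(|S|,g(S))$ for $S\in[L,U]\cap\operatorname{dom}f$. Let $A_0,\dots,A_m$ be the sets at the vertices of their lower convex hull, from left to right.

Consider consecutive sets $A=A_{k-1}$ and $B=A_k$, and let $-t$ be the slope of the edge between them. By genericity, no third point lies on the line through this edge. So $A$ and $B$ are the only minimizers of $g(S)+t|S|$ on $[L,U]$. Since $|A|<|B|$, we can choose $b\in B\setminus A$, and $b\notin L$ because $L\subseteq A$. Put

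$$
q=p+t\chi_V-\chi_{\{b\}}.
$$

Then $B$ is the only minimizer of $f[q]$ on $[L,U]$, and $A$ is its only minimizer on $[L,U-b]$. By (US), $B-b\subseteq A$. As $|A|<|B|$, this means $B=A+b$.

Hence $A_0\subset\dots\subset A_m$ is a chain that contains a set of every cardinality occurring in the plot. Each vertex is the lowest point with its abscissa, so $X$ belongs to the chain. The lowest point of the whole plot is a vertex, so $Z$ belongs to it too. ■

We can now derive the exchange axiom.

**Lemma 3.4** *If $f$ satisfies (US), then it satisfies (M$^\natural$-EXC).*

**Proof.** Suppose that the axiom fails for $X,Y\in\operatorname{dom}f$ and $u\in X\setminus Y$. Then we can choose $p$ so that

$$
f(X)-f(X-u+v)\ <\ p(v)-p(u)\ <\ f(Y+u-v)-f(Y)
$$

for all $v\in(Y\setminus X)\cup\{0\}$. Indeed, the failure says that each left-hand bound, possibly $-\infty$, is smaller than the corresponding right-hand bound, possibly $+\infty$. We choose $p(u)$ to satisfy the case $v=0$, and then choose each $p(v)$ separately. The inequalities are strict, so we may take $p$ generic. For $g=f[p]$ they read

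$$
g(X)<g(X-u+v),\qquad g(Y)<g(Y+u-v)\qquad\bigl(v\in(Y\setminus X)\cup\{0\}\bigr).\tag{3.1}
$$

Let $X_1$ and $X_2$ be the minimizers of $g$ on

$$
I_1=[X-u,\ X\cup Y]\qquad\text{and}\qquad I_2=[X\cap Y,\ Y+u],
$$

respectively. They exist because $X\in I_1$ and $Y\in I_2$.

The members of $I_1$ of cardinality $|X|$ are $X$ and the sets $X-u+v$ with $v\in Y\setminus X$. By (3.1), $X$ is the best of these, so $X_1$ is comparable with $X$ by Lemma 3.3. The only member of $I_1$ properly contained in $X$ is $X-u$, and $g(X)<g(X-u)$. Therefore $X_1\supseteq X$, and $u\in X_1$.

The members of $I_2$ of cardinality $|Y|$ are $Y$ and the sets $Y+u-v$ with $v\in Y\setminus X$. By (3.1), $Y$ is the best of these, so $X_2$ is comparable with $Y$ by Lemma 3.3. The only member of $I_2$ properly containing $Y$ is $Y+u$, and $g(Y)<g(Y+u)$. Therefore $X_2\subseteq Y$, and $u\notin X_2$.

However, $(X-u)\cap(Y+u)=X\cap Y$. So (US), applied with $L=X-u$, $U_1=X\cup Y$ and $U_2=Y+u$, gives $u\in X_1\cap(Y+u)\subseteq X_2$, a contradiction. ■

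Lemma 3.1 gives one direction of the characterization, and Lemmas 3.2 and 3.4 give the other.

**Theorem 3.1** (Farooq and Tamura [5]) *Let $f:2^V\to\mathbf R\cup\{+\infty\}$ have a nonempty effective domain. Then the following three statements are equivalent:*

*(a) $f$ is M$^\natural$-convex;*

*(b) $f$ has property (SC$^1_{\rm G}$);*

*(c) $f$ has property (SC$^2_{\rm G}$).*

**Remark 3.1** The argument also proves the implication that [5] quotes from [7, 15], namely that gross substitutability of such a set function implies M$^\natural$-convexity. Gross substitutability says that, for $q_1\le q_2$ and any minimizer $X_1$ of $f[q_1]$, some minimizer of $f[q_2]$ contains $\{v\in X_1\mid q_1(v)=q_2(v)\}$. In the proof of Lemma 3.2, put $q_i=q+N\chi_{V\setminus U_i}$ with $N$ large. Then $q_1\le q_2$, the two vectors agree on $U_2$, and $X_i$ is the only minimizer of $f[q_i]$. Hence (US) holds, and Lemma 3.4 applies.

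## References

[1] E. Baldwin and P. Klemperer: Understanding preferences: "demand types", and the existence of equilibrium with indivisibilities. *Econometrica*, **87** (2019) 867–932.

[2] A. W. M. Dress and W. Terhalle: Well-layered maps — a class of greedily optimizable set functions. *Applied Mathematics Letters*, **8** (1995) 77–80.

[3] A. Eguchi, S. Fujishige, and A. Tamura: A generalized Gale–Shapley algorithm for a discrete-concave stable-marriage model. *Lecture Notes in Computer Science*, **2906** (2003) 495–504.

[4] R. Farooq and A. Shioura: A note on the equivalence between substitutability and M$^\natural$-convexity. *Pacific Journal of Optimization*, **1** (2005) 243–252.

[5] R. Farooq and A. Tamura: A new characterization of M$^\natural$-convex set functions by substitutability. *Journal of the Operations Research Society of Japan*, **47** (2004) 18–24.

[6] S. Fujishige and A. Tamura: A general two-sided matching market with discrete concave utility functions. *Discrete Applied Mathematics*, **154** (2006) 950–970.

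[7] S. Fujishige and Z. Yang: A note on Kelso and Crawford's gross substitutes condition. *Mathematics of Operations Research*, **28** (2003) 463–469.

[8] A. S. Kelso, Jr. and V. P. Crawford: Job matching, coalition formation, and gross substitutes. *Econometrica*, **50** (1982) 1483–1504.

[9] X. Lang and Z. Yang: Utility functions, competitive equilibrium, and indivisibility. arXiv:2612.32975 (2026).

[10] D. Lehmann: Ultra valuations. arXiv:1712.04236 (2017).

[11] K. Murota: *Discrete Convex Analysis* (Society for Industrial and Applied Mathematics, Philadelphia, 2003).

[12] K. Murota: Exchange properties of M$^\natural$-concave set functions and valuated matroids. arXiv:2105.14228 (2021).

[13] K. Murota and A. Shioura: M-convex function on generalized polymatroid. *Mathematics of Operations Research*, **24** (1999) 95–105.

[14] K. Murota and A. Shioura: On equivalence of M$^\natural$-concavity of a set function and submodularity of its conjugate. arXiv:1707.09091 (2017).

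[15] K. Murota and A. Tamura: New characterizations of M-convex functions and their applications to economic equilibrium models with indivisibilities. *Discrete Applied Mathematics*, **131** (2003) 495–512.

[16] R. Paes Leme: Gross substitutability: an algorithmic survey. *Games and Economic Behavior*, **106** (2017) 294–316.

[17] M. Sotomayor: Three remarks on the many-to-many stable matching problem. *Mathematical Social Sciences*, **38** (1999) 55–70.
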